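# Square-Root Dependence on the Horizon for Discounted and Long-run Average Reward in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration (VI) solves a Markov decision process (MDP) by repeated linear-time sweeps. Its cost lies in the number of sweeps, which in the worst case is linear in the horizon. Acceleration to the square root of the horizon is known under reversibility or spectral assumptions, and is impossible in general for first-order variants of VI. We obtain the square root for all finite MDPs, at an overhead subpolynomial in the model size. We consider explicitly given MDPs of size $m$ with rewards in $[0,1]$, and count operations on real numbers at unit cost.

1. For every discount factor $1-1/H$, the values can be computed to precision $\varepsilon$ in deterministic time $m^{1+o(1)}\sqrt H\log(H/\varepsilon)$.
2. The same bound holds for total reward if every strategy terminates within $H$ steps in expectation.
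3. The long-run average reward of a multichain MDP can be computed to precision $\varepsilon$ in expected time $m^{1+o(1)}(\sqrt{B_{\rm sp}/\varepsilon}+\sqrt{B_{\rm tr}})$, up to a logarithmic factor. Here $B_{\rm sp}$ bounds the bias span of the maximal end components and $B_{\rm tr}$ the expected time spent outside them. Neither has to be known.

## 1 Introduction

Markov decision processes describe systems in which controlled choices alternate with random ones [20]. The models met in verification are typically large and sparse. For such models, a useful algorithm should take time close to linear in the size $m$. What remains to be decided is the dependence on the *horizon*, the time scale over which a choice has consequences.

**Long-run average reward.** Ashok, Chatterjee, Daca, Křetínský and Meggendorfer [1] showed how to approximate the average reward of a general MDP by VI with a guaranteed error. They first evaluate each maximal end component (MEC), and then solve a reachability problem in which the MECs are collapsed. This settles when to stop. It does not make either stage converge faster, and both slow down as the horizon grows.

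**Classical algorithms.** The basic case is discounted reward, with discount factor $\gamma$ and horizon $H=1/(1-\gamma)$. Let $n$ be the number of states and $A$ the total number of actions. The table omits logarithmic factors; see [15] for a recent account of the earlier bounds.

| Method | Time |
|---|---|
| Value iteration [20] | $mH$ |
| Variance-reduced value iteration [17, 21] | $m+AH^2$ |
| Interior point method for dense models [5] | $nA+n^{2.5}$ |
| General linear programming [3] | $A^{2.38}$ |
| **This paper** | $m^{1+o(1)}\sqrt H$ |

The exponent for linear programming falls with that of matrix multiplication, but not below two.

**Accelerating value iteration.** For positive definite linear systems and smooth convex minimization, momentum replaces the condition number by its square root. Goyal and Grand-Clément [14] asked for the analogue in MDPs, where $H$ plays the role of the condition number. They obtained it for evaluating a strategy with a reversible Markov chain. They also proved that on general MDPs no first-order method improves on the worst-case rate of VI. Further acceleration results rely on the location of the spectrum [2]. For average reward, the known guarantees for VI and its anchored variants need a number of sweeps linear in $1/\varepsilon$ and in a bias-type parameter [19, 23].

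**Our contribution.**

- *Discounted reward.* We solve every discounted MDP in time $m^{1+o(1)}\sqrt H\log(H/\varepsilon)$ (Theorem 1). To our knowledge, no published algorithm for general MDPs is both almost linear in $m$ and sublinear in $H$. On sparse models the bound is polynomially better than all the others in the table whenever $m^{c}\le H\le m^{2-c}$ for a constant $c>0$.
- *Total and average reward.* We transfer the bound to terminating MDPs (Theorem 2). We then accelerate both stages of the decomposition of [1], keeping a sound stopping criterion (Theorem 3).
- *Method.* We allow the controller to alter the transition probabilities at an entropic price, which turns the MDP into a flow problem on an ordinary graph. We solve this problem in about $\sqrt H$ rounds of cycle updates. A round is expensive when it sends much flow along edges that earlier rounds hardly used. A small *toll* on such flow bounds the total work while barely changing the optimum.

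**Further related work.** Entropic prices on transitions, and the linear equations they lead to, are familiar from linearly solvable control [22]. Bounding a stochastic problem by a penalized deterministic one is the idea of information relaxation [6]. Our outer loop is an accelerated proximal scheme in the style of [11, 16]. The relaxed objective is smooth only relative to the entropy, and relative smoothness alone does not permit acceleration [12]. This is the difficulty that the toll addresses. The power barrier and the descent along minimum-ratio cycles come from the almost-linear flow algorithm of [9]. We use the data structure of [8] as a black box.

All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Markov decision processes

An *MDP* has a finite set $S$ of states and a finite set of actions. Each action $a$ belongs to one state $s(a)$, has a reward $r(a)\in[0,1]$, and leads to state $t$ with probability $P(a,t)$. Every state has an action. The *size* $m$ is the number of actions plus the number of nonzero probabilities. We write $P_au=\sum_tP(a,t)u(t)$. A *strategy* chooses actions, possibly at random and depending on the history.

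**Discounted and total reward.** For these objectives we allow $\sum_tP(a,t)<1$; the process terminates with the remaining probability. The *discounted value* $V$ is the unique solution of
$$V(s)=\max_{a:\,s(a)=s}\big(r(a)+\gamma P_aV\big).$$
A vector $u$ is a *supersolution* if $u(s(a))\ge r(a)+\gamma P_au$ for all $a$. Every supersolution satisfies $u\ge V$. The *total-reward value* is the maximal expected undiscounted sum of rewards.

**End components.** An *end component* is a nonempty set of actions, together with their states, that is closed under transitions and strongly connected. A *MEC* is a maximal one. The *quotient* merges each MEC $M$ into one state and removes the actions of $M$. It gives the merged state a new action $\mathsf{stay}_M$, which terminates. In the quotient every strategy terminates almost surely. Let $B_{\rm tr}\ge1$ be the maximal expected number of steps until it does, over all states and strategies.

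**Long-run average reward.** Here the probabilities of each action sum to one. The value $v(s)$ is the maximal limit inferior of the expected average reward. The MDP restricted to a MEC $M$ has a constant value $v(M)$. It also has a *bias* $h$, which satisfies
$$v(M)+h(s)=\max_{a\in M:\,s(a)=s}\big(r(a)+P_ah\big)$$
[20, Chaps. 8–9]. Let $B_{\rm sp}\ge1$ be such that each MEC has a bias with $0\le h\le B_{\rm sp}$. We use the following form of [1, Thm. 2].

**Fact 1.** Give $\mathsf{stay}_M$ the reward $v(M)$ and all other actions the reward $0$. Then the total-reward value of the quotient, at the image of $s$, is $v(s)$.

### 2.2 Graph algorithms

Arithmetic operations, comparisons, logarithms and exponentials of real numbers have unit cost. Logarithms are natural. All $O(\cdot)$ and $o(1)$ terms refer to $m\to\infty$ and are uniform in the other parameters. Small inputs are padded, so $m$ may be assumed large.

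We use three published deterministic algorithms. A *circulation* is a signed vector on the edges with zero net outflow at every node. For lengths $\ell>0$, write $\|\Delta\|_\ell=\sum_i\ell_i|\Delta_i|$.

**Fact 2 (minimum-ratio cycles [8]).** There are $\kappa=m^{-o(1)}\le1$ and a data structure with the following behaviour. It stores a flow $f$, gradients $g$ and lengths $\ell$ on a graph with $O(m)$ edges, and has parameters $q,\Gamma,\xi>0$. Each call does one of two things.

- It certifies that $g\cdot\Delta\ge-q\|\Delta\|_\ell$ for all circulations $\Delta$.
- It adds to $f$ a circulation with $g\cdot\Delta=-\Gamma$ and $\|\Delta\|_\ell\le\Gamma/(\kappa q)$.

It then reports some edges with their flows, and the caller may reset their gradients and lengths. Every $f_i$ is thereby kept within $\xi/\ell_i$ of its last reported or initial value. For $\xi=\Gamma/(\kappa q)$, a sequence of $t$ calls takes time $(m+t)m^{o(1)}$. All magnitudes, and the inverses of the lengths and parameters, must be at most $2^{\mathrm{polylog}(m)}$.

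The bound for arbitrary $t$ follows by rebuilding after every $m$ calls.

**Fact 3 (shortest paths [4]).** Consider a directed graph with $O(m)$ edges, polynomially bounded integer weights and no negative cycle. The distances to a given node can be computed in time $m^{1+o(1)}$.

**Fact 4 (linear systems [18], following [10]).** Let $Q\ge0$ have dimension $O(m)$, at most $O(m)$ nonzero entries, each at least $m^{-O(1)}$, and row sums at most $1-m^{-O(1)}$. For $0\le g\le1$, the solution of $\chi=Q\chi+g$ can be computed to additive error $1/m$ in time $m^{1+o(1)}$.

## 3 Accelerated Solutions

### 3.1 Relaxation to a flow problem

The algorithm maintains a supersolution and repeatedly halves its distance to $V$. The slacks of the supersolution act as nonnegative costs. After scaling, each halving step concerns an instance of the following kind.

**Definition 1 (Normalized instance).** Each action $a$ has a cost $c(a)\in[0,1]$ and a set $E_a$ of *outcomes*. An outcome $e$ has a target $t(e)\in S\cup\{\bot\}$ and a probability $p_e\ge m^{-5}$, with $\sum_{e\in E_a}p_e=1$. Exactly one outcome of each action leads to the terminal $\bot$, and its probability is at least $1/H$, where $H\le m^3$. There are at most $m$ actions and at most $m$ outcomes with target in $S$. The minimal expected total cost $d$ satisfies $d(s)\le1$ for all $s$.

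A vector $y$ with $y(\bot)=0$ is *feasible* if
$$y(s(a))\le c(a)+\sum_{e\in E_a}p_e\,y(t(e))\qquad\text{for all }a.\tag{1}$$
The largest feasible vector is $d$. The zero vector is feasible, and so is the maximum of two feasible vectors. If (1) is violated by at most $\zeta$, then subtracting $\zeta H$ on $S$ gives a feasible vector.

Form a graph whose nodes are the states, the actions and $\bot$. It has an edge, also called $a$, from $s(a)$ to each action $a$. It has an edge $e$ from $a$ to $t(e)$ for each $e\in E_a$. We write $i$ for an edge of either kind.

Fix a distribution $b$ on $S$ with $b(s)\ge1/(2m)$ for all $s$. Let $\mathcal F$ be the set of nonnegative flows that route the supply $b$ to $\bot$. Such flows are *balanced*, meaning $x_a=\sum_{e\in E_a}x_e$, but they need not split according to $p$.

**Definition 2 (Relaxed cost).** Let $\theta=16$. For balanced $x\ge0$, put
$$F(x)=\sum_ac(a)x_a+\theta\sum_a\sum_{e\in E_a}x_e\log\frac{x_e}{p_ex_a}.$$

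For $x>0$, let $\nabla F(x)$ have the entry $c(a)$ on $a$ and the entry $\theta\log(x_e/(p_ex_a))$ on $e\in E_a$. This vector gives the derivative of $F$ in balanced directions. Nonnegativity of relative entropy yields, for balanced $x'\ge0$,
$$F(x')\ge0,\qquad \nabla F(x)\cdot x=F(x),\qquad\nabla F(x)\cdot x'\le F(x').\tag{2}$$
In particular, $F$ is convex and positively homogeneous.

*Example 1.* The following rough calculation explains why a constant $\theta$ suffices. A fair random walk starts in the middle of a path of length $n$ and pays $1$ if it leaves at the left end. Tilting each coin by a small $\delta$ saves about $\delta n$. The price, summed over about $n^2$ steps, is of order $\theta\delta^2n^2$. The best net saving is thus of order $1/\theta$, however long the walk is.

Two flows will serve as references.

- The expected edge counts $x^*$ of an optimal strategy started from $b$ satisfy $x^*\in\mathcal F$, $F(x^*)=b\cdot d\le1$ and $\|x^*\|_1\le2H$.
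- The initial flow $f_0$ puts $1/(4m^3)$ on every outcome with target in $S$. Each state splits its supply and inflow evenly among its actions, and each action sends what remains to $\bot$. Then $f_0\in\mathcal F$, all entries are at least $1/(4m^3)$, $\|f_0\|_1\le3$ and $F(f_0)=O(\log m)$.

### 3.2 Averaging with tolls

Set
$$T=\lceil\sqrt H\log^2m\rceil,\quad\alpha=\frac1T,\quad\beta=\frac{\alpha}{\sqrt H},\quad\rho=\frac1{\log m},\quad\mu=\frac1{m\log m},\quad\nu=\frac\alpha m.$$
We use the barrier $\psi(f)=\mu\sum_if_i^{-\rho}$. Note that $\psi(f)=o(1)$ whenever $f\ge\alpha f_0$.

Round $k$ produces a positive flow $f_k\in\mathcal F$. The accumulated flow, the accumulated prices and the priced objective are
$$X_k=\alpha\sum_{j=0}^kf_j,\qquad\Lambda_k=\alpha\sum_{j=1}^k\nabla F(X_j)+\beta\log\frac{X_k}{X_0},\qquad L_k(f)=\Lambda_k\cdot f+\psi(f).$$
Here $X_{-1}=0$, and functions of vectors are taken entrywise. The second term of $\Lambda_k$ is the toll.

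**Definition 3 (Admissible flow).** For $k\ge1$, the flow $f_k$ is *admissible* if $L_k(f)\ge L_k(f_k)-\nu$ for all positive $f\in\mathcal F$.

The condition is implicit, since $\Lambda_k$ depends on $f_k$. It is an approximate optimality condition for the convex function
$$G_k(f)=L_{k-1}(f)+F(X_{k-1}+\alpha f)-F(X_{k-1})+R_k(f),$$
where
$$R_k(f)=\frac{\mathrm{KL}(X_{k-1}+\alpha f\,\|\,X_{k-1})}{\sqrt H},\qquad\mathrm{KL}(Y\|X)=\sum_i\Big(Y_i\log\frac{Y_i}{X_i}-Y_i+X_i\Big).$$
Indeed, the derivative of $G_k-\psi$ at $f_k$ along a circulation $\Delta$ is $\Lambda_k\cdot\Delta$.

> **Algorithm 1** Bounds
>
> *Input:* a normalized instance and a distribution $b$.
>
> 1. Construct $f_0$.
> 2. For $k=1,\dots,T$: start from $f_{k-1}$ and decrease $G_k$ by cycle updates to obtain an admissible $f_k$.
> 3. Derive a lower bound $y$ on $d$ from shortest paths under the prices $\Lambda_T$.
> 4. Derive an upper bound $U$ on $d$ from the strategy described by $X_T$.
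> 5. Return $(y,U)$.

The analysis tracks three quantities per round:
$$\delta_k=F(X_k)-F(X_{k-1}),\qquad D_k=\alpha\nabla F(X_k)\cdot f_k-\delta_k,\qquad\tau_k=\beta f_k\cdot\log\frac{X_k}{X_{k-1}}.$$
For $k=0$ we instead put $\tau_0=\beta\|f_0\|_1$. The number $\tau_k\ge0$ is the toll paid in round $k$, and $D_k\ge0$ by convexity.

**Lemma 1 (Budget).** Let $0\le k\le T$ and let $f_1,\dots,f_k$ be admissible. Then:

- (a) $F(X_k)+\sum_{j=0}^k(D_j+\tau_j)\le L_k(f_k)+o(1)$.
- (b) $L_k(f_k)\le1+o(1)$, and all entries of $X_k/X_0$ are at most $m^{O(1)}$.
- (c) $\Lambda_k\cdot f\ge F(X_k)-o(1)$ for all $f\in\mathcal F$.
- (d) $G_{k+1}(f_k)\le L_k(f_k)+\delta_k+2D_k+\tau_k$.

The next lemma returns from the relaxation to the true probabilities.

**Lemma 2 (Certificates).** Given admissible $f_1,\dots,f_T$, one can compute in time $m^{1+o(1)}$ a feasible $y\ge0$ and a vector $U\ge d$ with $b\cdot(U-y)\le1/16+o(1)$.

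### 3.3 The cost of the rounds

Cycle updates treat the edges separately, whereas $F$ couples the outcomes of an action. We measure the strength of this coupling as follows.

**Definition 4 (Load).** Let $\mathcal S_k$ be the set of positive $f\in\mathcal F$ with $G_k(f)\le G_k(f_{k-1})$. The *load* of round $k$ is
$$N_k=\sup_{f\in\mathcal S_k}\ \sum_i\frac{(\alpha f_i)^2}{X_{k-1,i}+\alpha f_i}.$$

**Lemma 3 (One round).** Let $1\le k\le T$. If $f_1,\dots,f_{k-1}$ are admissible, an admissible $f_k$ can be computed in time $m^{1+o(1)}(1+N_k)$.

Consider flows of mass $H$. If all rounds used the same flow, the sums in Definition 4 would add up to about $(H/T)\log T$. If every round used fresh edges, they would add up to about $H$, and nothing would be gained over VI. The toll excludes the second behaviour. The fixed flow $x^*$ pays only $O(\beta H\log m)=o(1)$ in total, whereas a flow that keeps moving pays in every round.

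**Lemma 4 (Total load).** If $f_1,\dots,f_T$ are admissible, then $\sum_{k=1}^TN_k=O(\sqrt H)$.

Algorithm 1 therefore takes time $m^{1+o(1)}\sqrt H$. Its guarantee is an average over $b$. Logarithmically many calls turn it into a guarantee for every state.

**Theorem 1.** There is a deterministic algorithm with the following guarantee. Given an MDP of size $m$ with rewards in $[0,1]$, a discount factor $1-1/H$ and $\varepsilon\in(0,1/2]$, it returns a supersolution $u$ with $V\le u\le V+\varepsilon$ in time
$$m^{1+o(1)}\sqrt H\,\log(H/\varepsilon).$$

### 3.4 Total reward and long-run average reward

A terminating MDP can be rescaled to a discounted one by the Hoffman–Veinott transformation; see [13]. Theorem 1 itself finds the scaling.

**Theorem 2.** Consider an MDP of size $m$ with rewards in $[0,1]$. Suppose that every strategy terminates within $B$ steps in expectation from every state. For $\varepsilon\in(0,1/2]$, upper bounds within $\varepsilon$ of the total-reward values can be computed deterministically in time $m^{1+o(1)}\sqrt B\log(B/\varepsilon)$. The algorithm does not need to know $B$.

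This includes maximal reachability probabilities once end components are collapsed. For average reward we follow the two stages of [1].

> **Algorithm 2** AverageReward
>
> *Input:* an MDP and a precision $\varepsilon$.
>
> 1. Compute the MECs.
> 2. For $H=2,4,8,\dots$, apply Theorem 1 with precision $1/2$ to the disjoint union of the MECs, obtaining $u$. Stop once $(\max_Mu-\min_Mu+1)/H\le\varepsilon/2$ for every MEC $M$.
> 3. In the quotient, give $\mathsf{stay}_M$ the reward $\min\{1,\max_Mu/H\}$ and all other actions the reward $0$.
> 4. Solve the quotient by Theorem 2 with precision $\varepsilon/2$. Return the result $\bar v$, read on the original states.

**Theorem 3.** For every MDP of size $m$ with rewards in $[0,1]$ and every $\varepsilon\in(0,1/2]$, Algorithm 2 returns $\bar v$ with $v\le\bar v\le v+\varepsilon$. Its expected running time is
$$m^{1+o(1)}\Big(\sqrt{B_{\rm sp}/\varepsilon}+\sqrt{B_{\rm tr}}\Big)\log\frac{B_{\rm sp}B_{\rm tr}}{\varepsilon}.$$
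Randomness is used only to compute the MECs and does not affect correctness.

## 4 Conclusion

Square-root dependence on the horizon is attainable for all MDPs, with almost-linear dependence on their size. The result is asymptotic. The factor $m^{o(1)}$ inherited from Fact 2 is large, and we have not implemented the method. The horizon parameters can be exponential in $m$, in which case linear programming is faster. We do not claim that the square root is optimal. Two natural questions are whether a simpler form of cycle update suffices, and whether the dependence on $H$ can be made subpolynomial.

## References

1. P. Ashok, K. Chatterjee, P. Daca, J. Křetínský, T. Meggendorfer. Value iteration for long-run average reward in Markov decision processes. CAV 2017.
2. M. Akian, S. Gaubert, Z. Qu, O. Saadi. Multiply accelerated value iteration for nonsymmetric affine fixed point problems and application to Markov decision processes. SIAM J. Matrix Anal. Appl., 2022.
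3. J. van den Brand. A deterministic linear program solver in current matrix multiplication time. SODA 2020.
4. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS 2023.
5. J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC 2021.
6. D. B. Brown, J. E. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. Oper. Res., 2010.
7. K. Chatterjee, W. Dvořák, M. Henzinger, A. Svozil. Near-linear time algorithms for Streett objectives in graphs and MDPs. CONCUR 2019.
8. L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. STOC 2024.
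9. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.
10. M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS 2018.
11. N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. SIAM J. Optim., 2020.
12. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. Math. Program., 2022.
13. E. A. Feinberg, J. Huang. On the reduction of total-cost and average-cost MDPs to discounted MDPs. arXiv:1507.00664.
14. V. Goyal, J. Grand-Clément. A first-order approach to accelerated value iteration. Oper. Res., 2023.
15. A. Graur, A. Sidford, T.-W. Tu. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110.
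16. O. Güler. New proximal point algorithms for convex minimization. SIAM J. Optim., 1992.
17. Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952.
18. R. Kyng, S. Meierhans, M. Probst Gutenberg. Derandomizing directed random walks in almost-linear time. FOCS 2022.
19. J. Lee, E. K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. arXiv:2504.09913.
20. M. L. Puterman. *Markov Decision Processes.* Wiley, 1994.
21. A. Sidford, M. Wang, X. Wu, Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. SODA 2018.
22. E. Todorov. Linearly-solvable Markov decision problems. NIPS 2006.
23. M. Zurek, Y. Chen. Faster fixed-point methods for multichain MDPs. arXiv:2506.20910.

## Appendix

### A Proof of Lemma 1

The quantities $F(X_0)$, $\tau_0$, $\psi(f_0)$ and $T\nu$ are all $o(1)$. Also $D_0=0$ and $\Lambda_0=0$. This gives (a)–(c) for $k=0$, so in those parts let $k\ge1$.

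**(a)** For $j\ge1$ the definitions give
$$L_j(f_j)=L_{j-1}(f_j)+\delta_j+D_j+\tau_j.$$
We have $L_0(f_1)\ge0$. For $j\ge2$, admissibility gives $L_{j-1}(f_j)\ge L_{j-1}(f_{j-1})-\nu$. Summing over $j$,
$$L_k(f_k)\ge F(X_k)-F(X_0)+\sum_{j=1}^k(D_j+\tau_j)-k\nu.$$

**(b)** Let $Z=\max_iX_{k,i}/X_{0,i}$. By (2) and $k\alpha\le1$,
$$\Lambda_k\cdot f\le F(f)+\beta\|f\|_1\log Z\qquad(f\in\mathcal F).\tag{3}$$
The flow $\hat f=(1-\alpha)x^*+\alpha f_0$ has $F(\hat f)\le1+o(1)$, $\|\hat f\|_1\le5H$ and $\psi(\hat f)=o(1)$. Since $\beta H\le1/\log^2m$, admissibility gives
$$L_k(f_k)\le L_k(\hat f)+\nu\le1+o(1)+\frac{5\log Z}{\log^2m}.\tag{4}$$

Let $i$ attain $Z$. We have $\log(X_{j,i}/X_{j-1,i})\ge\alpha f_{j,i}/X_{k,i}$ for $1\le j\le k$. By Cauchy–Schwarz and $k\alpha\le1$,
$$\sum_{j=1}^k\tau_j\ge\frac\beta\alpha\sum_{j=1}^k\frac{(\alpha f_{j,i})^2}{X_{k,i}}\ge\beta\,\frac{(X_{k,i}-X_{0,i})^2}{X_{k,i}}\ge\beta X_{0,i}(Z-2).$$
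With (a) and (4), this gives $\beta X_{0,i}(Z-2)\le2+\log Z$. As $\beta X_{0,i}\ge m^{-O(1)}$, it follows that $Z\le m^{O(1)}$. The last term of (4) is then $o(1)$.

**(c)** Apply admissibility to the flow $(1-\alpha)f+\alpha f_0$, whose barrier value is $o(1)$. By (3) and (b), $\alpha\Lambda_k\cdot f_0\le o(1)$. Hence, using (a),
$$(1-\alpha)\Lambda_k\cdot f\ge L_k(f_k)-o(1)\ge F(X_k)-o(1).$$
Divide by $1-\alpha$ and use $F(X_k)\ge0$.

**(d)** Since $R_{k+1}$ is convex and vanishes at $0$,
$$R_{k+1}(f_k)\le\nabla R_{k+1}(f_k)\cdot f_k=\beta f_k\cdot\log(1+\alpha f_k/X_k)\le\tau_k.$$
The last step uses $X_k\ge X_{k-1}$ for $k\ge1$, and $\log2\le1$ for $k=0$.

It remains to show that $F(X_k+\alpha f_k)-F(X_k)\le\delta_k+2D_k$. For $k=0$ this follows from homogeneity. Otherwise write $X=X_k$, $x=\alpha f_k$ and $\varphi(t)=F(X+tx)$ for $t\in[-1,1]$. Then
$$\varphi''(t)=\theta\sum_a\Big(\sum_{e\in E_a}\frac{x_e^2}{X_e+tx_e}-\frac{x_a^2}{X_a+tx_a}\Big)=\theta\sum_a\sum_{e\in E_a}\frac{(x_eX_a-x_aX_e)^2}{(X_a+tx_a)^2(X_e+tx_e)}.$$
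This is nonincreasing in $t$, because $x\ge0$. By Taylor's formula with integral remainder,
$$\varphi(1)-\varphi(0)-\varphi'(0)\le\varphi(-1)-\varphi(0)+\varphi'(0)=D_k.$$
Finally, $\varphi'(0)=\delta_k+D_k$. ∎

### B Proof of Lemma 2

**Lower bound.** By Lemma 1(c), $\Lambda_T\cdot f$ is bounded below on $\mathcal F$, so $\Lambda_T$ has no negative cycle. By Lemma 1(b), its entries are $O(\log m)$ in absolute value. Round them up to multiples of $\beta$ and compute the distances $\tilde y$ to $\bot$ by Fact 3. Routing $b$ along shortest paths gives a flow in $\mathcal F$. Lemma 1(c) therefore yields
$$b\cdot\tilde y\ge F(X_T)-o(1).$$

For $e\in E_a$ we have $\tilde y(s(a))\le\Lambda_{T,a}+\Lambda_{T,e}+2\beta+\tilde y(t(e))$. Average this inequality with the weights $p_e$. For every $j$, Jensen's inequality gives
$$\sum_{e\in E_a}p_e\log\frac{X_{j,e}}{p_eX_{j,a}}\le0.$$
The cost terms add up to $T\alpha\,c(a)=c(a)$, and the toll on each edge is $O(\beta\log m)$. So the largest violation $\zeta\ge0$ of (1) by $\tilde y$ is $O(\beta\log m)$, and $\zeta H=o(1)$. The vector $y=\max\{0,\tilde y-\zeta H\}$ is feasible and satisfies
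$$b\cdot y\ge F(X_T)-o(1).\tag{5}$$

**Upper bound.** Let $x=X_T/(1+\alpha)\in\mathcal F$ and $x_s=\sum_{a:s(a)=s}x_a$. Define $\chi$ by $\chi(\bot)=1$ and
$$\chi(s)=\sum_{a:\,s(a)=s}\frac{x_a}{x_s}\cdot\frac1{1+c(a)/\theta}\sum_{e\in E_a}p_e\,\chi(t(e)).\tag{6}$$
The right-hand side is a monotone contraction, and its fixed point has entries in $(0,1]$. Put $U=(\theta+1)(1-\chi)$.

To see that $U\ge d$, let $\phi=1-d/(\theta+1)$, with $\phi(\bot)=1$. Since $d\le1$, we have $\phi\ge\theta/(\theta+1)$. Feasibility of $d$ gives
$$\sum_{e\in E_a}p_e\,\phi(t(e))\le\phi(s(a))+\frac{c(a)}{\theta+1}\le\Big(1+\frac{c(a)}\theta\Big)\phi(s(a)).$$
Thus the map in (6) does not increase $\phi$. Hence $\chi\le\phi$, which means $U\ge d$.

Next, apply Jensen's inequality to the logarithm of (6), with the weights $x_e/x_s$:
$$x_s\log\chi(s)\ge\sum_{a:\,s(a)=s}\ \sum_{e\in E_a}x_e\Big(\log\chi(t(e))-\log\frac{x_e}{p_ex_a}-\frac{c(a)}\theta\Big).$$
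Summing over $s$ and using flow conservation gives $b\cdot\log\chi\ge-F(x)/\theta$. Since $1-\chi\le-\log\chi$ and $F(x)\le F(X_T)$,
$$b\cdot U\le(1+1/\theta)F(X_T).$$
Together with (5) and $F(X_T)\le1+o(1)$, this proves the claimed gap.

Fact 4 solves (6) to error $1/m$. Adding $(\theta+1)/m$ to the computed $U$ preserves $U\ge d$ and changes the gap by $o(1)$. ∎

### C Proof of Lemma 3

We use the following elementary inequalities for positive numbers. The first holds for all $X,Y$, and the others for $Y\ge X$:
$$(\sqrt Y-\sqrt X)^2\le Y\log\frac YX-Y+X,\qquad(\sqrt Y-\sqrt X)^2\le\frac{(Y-X)^2}Y\le4(\sqrt Y-\sqrt X)^2.\tag{7}$$

**Step 1: bounds on $\mathcal S_k$.** Lemma 1(c) for $k-1$ and $F\ge0$ give
$$G_k(f)\ge\psi(f)+R_k(f)-o(1).$$
Parts (a), (b) and (d) give $G_k(f_{k-1})\le O(1)$. Therefore $|G_k|$, $\psi$ and $R_k$ are $O(1)$ on $\mathcal S_k$.

By (7), the bound on $R_k$ implies $N_k=O(\sqrt H)$. For $f\in\mathcal S_k$ we have $\alpha f_i\le X_{k-1,i}+N_k$, and the bound on $\psi$ keeps $f_i$ away from zero. Thus
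$$2^{-O(\log^2m)}\le f_i\le m^{O(1)}\qquad(f\in\mathcal S_k).\tag{8}$$

**Step 2: a separable form.** For balanced $x$,
$$F(x)=\sum_a\big(c(a)x_a-\theta x_a\log x_a\big)+\theta\sum_ex_e\log(x_e/p_e).$$
So on $\mathcal F$ we can write $G_k(f)=\sum_ig_i(f_i)$. With $X_i=X_{k-1,i}$, the function $g_i(z)$ is an affine function plus
$$\mu z^{-\rho}+(H^{-1/2}\pm\theta)(X_i+\alpha z)\log(X_i+\alpha z).$$
The sign is $+$ on outcomes and $-$ on action edges. The individual $g_i$ need not be convex. Define
$$w(z)=\mu\rho z^{-\rho},\quad n_i(z)=\frac{(\alpha z)^2}{X_i+\alpha z},\quad\omega_i(z)=2w(z)+17n_i(z),\quad\ell_i(z)=\frac{\sqrt{\omega_i(z)}}z.$$
Then $|g_i''(z)|\le\ell_i(z)^2$. Moreover, $\ell_i$ changes by at most a constant factor when $z$ changes by a factor of at most two. By Step 1, every $f\in\mathcal S_k$ satisfies
$$w(f_i)\ge w_0:=\frac1{m\log^3m},\qquad\sum_i\omega_i(f_i)=O(1+N_k).\tag{9}$$

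Call $f$ *$\eta$-stationary* if $g'(f)\cdot\Delta\ge-\eta\|\Delta\|_{\ell(f)}$ for all circulations $\Delta$. We only use $m^{-O(1)}\le\eta\le\eta_0:=\sqrt{w_0}/32$.

**Step 3: reaching a stationary flow.** Start from any $f\in\mathcal S_k$. For a large constant $K$, run the data structure of Fact 2 with
$$q=\eta/K,\qquad\xi=\kappa q/K,\qquad\Gamma=\kappa q\xi=K\xi^2.$$
Give edge $i$ the gradient $g_i'(\bar f_i)$ and the length $\bar\ell_i=\ell_i(\bar f_i)$, where $\bar f_i$ is its last reported flow.

Suppose a call adds $\Delta$. We have $\bar\ell_i|f_i-\bar f_i|\le\xi$, $\|\Delta\|_{\bar\ell}\le\xi$ and $\bar\ell_i\bar f_i\ge\sqrt{w_0}$. Hence $f_i$ and $f_i+\Delta_i$ are both within a factor of two of $\bar f_i$. It follows that
$$G_k(f+\Delta)-G_k(f)\le-\Gamma+O\Big(\sum_i\bar\ell_i^{\,2}\big(|f_i-\bar f_i|+|\Delta_i|\big)|\Delta_i|\Big)\le-\Gamma+O(\xi^2)\le-\frac\Gamma2.$$
So the flow stays in $\mathcal S_k$. By (8), the magnitudes are within the range that Fact 2 requires.

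We also have $|g_i'(f_i)-g_i'(\bar f_i)|=O(\xi)\bar\ell_i$. When the data structure issues its certificate, $f$ is therefore $\eta$-stationary, provided $K$ is large enough. If $G_k$ can decrease by at most $\sigma$, the time taken is
$$m^{o(1)}\,(m+\sigma/\eta^2).\tag{10}$$

**Step 4: stationary flows are nearly optimal.** Let $f\in\mathcal S_k$ be $\eta$-stationary and let $f'\in\mathcal F$ be positive. Put
$$J=g'(f)\cdot(f'-f)+\big[\psi(f')-\psi(f)-\nabla\psi(f)\cdot(f'-f)\big].$$
Since $G_k-\psi$ is convex on $\mathcal F$, we have $G_k(f')-G_k(f)\ge J$. If we choose $f_k=f$, then $L_k(f')-L_k(f_k)=J$.

Write $u_i=f_i'/f_i-1>-1$, $w_i=w(f_i)$ and $\omega_i=\omega_i(f_i)$. The inequality
$$(1+u)^{-\rho}-1+\rho u\ge\frac\rho{16}\min\{u^2,|u|\}$$
holds for $-1<u\le1$ by the second derivative, and for $u>1$ by convexity. With stationarity it gives
$$-J\le\sum_iJ_i,\qquad J_i=\eta\sqrt{\omega_i}\,|u_i|-\frac{w_i}{16}\min\{u_i^2,|u_i|\}.$$
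There are three cases.

1. If $u_i\le1$, maximizing the quadratic gives $J_i\le4\eta^2\omega_i/w_i$.
2. If $u_i>1$ and $\eta\sqrt{\omega_i}\le w_i/16$, then $J_i\le0$.
3. If $u_i>1$ and $\eta\sqrt{\omega_i}>w_i/16$, then $\eta\le\eta_0$ forces $\omega_i\ge4w_i$, so $\omega_i\le34n_i(f_i)$. Since $n_i(z)/z$ is increasing, $u_in_i(f_i)\le n_i(f_i')$. Hence
$$J_i\le\frac{16\eta^2\omega_iu_i}{w_i}\le\frac{544\,\eta^2\,n_i(f_i')}{w_i}.$$

For $f'\in\mathcal S_k$, these cases, (9) and the definition of $N_k$ give
$$G_k(f)-G_k(f')\le O\big(\eta^2(1+N_k)/w_0\big).\tag{11}$$

Recall also that $N_k=O(\sqrt H)$ and $H\le m^3$. So there is a constant $K'$ such that, for $\eta\le m^{-K'}$, case 3 cannot occur and the terms of case 1 sum to at most $\nu$. Then $J\ge-\nu$ for every positive $f'\in\mathcal F$, and $f_k=f$ is admissible.

**Step 5: scaling.** Starting from $f_{k-1}$, run Step 3 for $\eta=\eta_0,\eta_0/2,\dots$, ending with the first $\eta\le m^{-K'}$. There are $O(\log m)$ stages. In the first stage $\sigma=O(1)$ by Step 1, so (10) is $m^{1+o(1)}$. Each later stage starts from a $2\eta$-stationary flow. By (10) and (11), it takes time $m^{1+o(1)}(1+N_k)$. ∎

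### D Proof of Lemma 4

Let $\sigma_k=G_k(f_{k-1})-G_k(f_k)$. Since $R_k\ge0$, we have $G_k(f_k)\ge L_{k-1}(f_k)+\delta_k$. With Lemma 1(d),
$$\sigma_k\le\big[L_{k-1}(f_{k-1})-L_{k-1}(f_k)\big]+\delta_{k-1}-\delta_k+2D_{k-1}+\tau_{k-1}.$$
The bracket is at most $\psi(f_0)$ for $k=1$ and at most $\nu$ for $k\ge2$. The differences $\delta_{k-1}-\delta_k$ telescope to $\delta_0-\delta_T\le F(X_0)+F(X_{T-1})$. Lemma 1(a) and (b) thus give
$$\sum_{k=1}^T(\sigma_k+\nu+\tau_k)=O(1).\tag{12}$$

Take $f\in\mathcal S_k$ and put $Y=X_{k-1}+\alpha f$. Expanding $G_k$ around $f_k$,
$$G_k(f)-G_k(f_k)=\big[L_k(f)-L_k(f_k)\big]+\big[F(Y)-\nabla F(X_k)\cdot Y\big]+\frac{\mathrm{KL}(Y\|X_k)}{\sqrt H}.$$
The left side is at most $\sigma_k$. The first bracket is at least $-\nu$, and the second is nonnegative by (2). So (7) gives
$$\|\sqrt Y-\sqrt{X_k}\|_2^2\le\sqrt H\,(\sigma_k+\nu).$$
By (7) and the inequality $1-1/z\le\log z$, we also have
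$$\|\sqrt{X_k}-\sqrt{X_{k-1}}\|_2^2\le(X_k-X_{k-1})\cdot\log\frac{X_k}{X_{k-1}}=\sqrt H\,\tau_k.$$
Using (7) once more, together with the triangle inequality,
$$\sum_i\frac{(\alpha f_i)^2}{Y_i}\le4\|\sqrt Y-\sqrt{X_{k-1}}\|_2^2\le8\sqrt H\,(\sigma_k+\nu+\tau_k).$$
Take the supremum over $f\in\mathcal S_k$, sum over $k$ and apply (12). ∎

### E Proof of Theorem 1

**Large horizons.** Suppose $H>m^3$. Linear programming [3, 21] finds $V$ to precision $\varepsilon'=\varepsilon/(3H)$ deterministically in time $\tilde O(m^{2.38}\log(H/\varepsilon))$, which is within the claimed bound. Adding $2\varepsilon'H$ gives the required supersolution. From now on let $H\le m^3$.

**Normalization.** We maintain a supersolution $u$ and a number $\lambda$ with $u-V\le\lambda$. Initially $u\equiv H$ and $\lambda=H$. It suffices to halve $\lambda$ in time $m^{1+o(1)}\sqrt H$.

Define the costs
$$c(a)=\min\Big\{1,\ \frac{u(s(a))-r(a)-\gamma P_au}{\lambda}\Big\}\in[0,1].$$
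Give $a$ an outcome with target $t$ and probability $\gamma P(a,t)$ whenever this number is at least $m^{-5}$. Send all remaining probability to $\bot$. Let $d$ be the minimal expected total cost, and put $d^\circ=(u-V)/\lambda\in[0,1]^S$.

If $y\ge0$ is feasible, it still satisfies (1) after the cap on $c$ is removed and the omitted transitions are restored. This says that $u-\lambda y$ is a supersolution, so $y\le d^\circ$. In particular $d\le d^\circ\le1$, and the instance is normalized.

Conversely, $d^\circ$ satisfies (1) with the uncapped costs and all transitions, because $V$ is a supersolution. The cap preserves this, because $0\le d^\circ\le1$. Omitting the small transitions causes a violation of at most $m^{-4}$. Hence $d\ge d^\circ-1/m$.

**From an average to all states.** Start with $W=S$. While $W\ne\emptyset$, let $b$ be the mean of the uniform distributions on $W$ and on $S$. Run Algorithm 1 to obtain $(y,U)$, and remove from $W$ every state with $U(s)-y(s)\le1/3$.

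We have $U-y\ge0$. By Lemma 2, its average over $W$ is at most $1/8+o(1)\le1/6$. By Markov's inequality, each call removes at least half of $W$. There are thus $O(\log m)$ calls. By Lemmas 2–4, each takes time
$$m^{1+o(1)}\sum_{k=1}^T(1+N_k)=m^{1+o(1)}\sqrt H.$$

Let $\hat y$ be the maximum of the vectors $y$ obtained. It is feasible and nonnegative, and $d-\hat y\le1/3$. So $u-\lambda\hat y$ is a supersolution that exceeds $V$ by at most $\lambda(1/3+1/m)\le\lambda/2$. ∎

### F Proof of Theorem 2

For $H=2,4,8,\dots$, apply Theorem 1 with all rewards equal to $1$, with $\gamma=1-1/H$ and with precision $1/2$. The result $u$ satisfies
$$1\le u\le B+1,\qquad u(s(a))\ge1+\gamma P_au.$$
Stop as soon as $\max u\le H/2$. This happens with $H\le8B$. At that point
$$P_au\le u(s(a))-1+\frac{P_au}H\le u(s(a))-\frac12\le\gamma\,u(s(a)).$$
Consequently
$$P'(a,t)=\frac{P(a,t)\,u(t)}{\gamma\,u(s(a))},\qquad r'(a)=\frac{r(a)}{u(s(a))}$$
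define an MDP of the same size with rewards in $[0,1]$.

Divide the total-reward Bellman equation at $s$ by $u(s)$. This shows that the discounted value of the new MDP is the total-reward value divided by $u$. Apply Theorem 1 to it with precision $\varepsilon/H$ and multiply the result by $u$. The running times over the values of $H$ form a geometric sum. ∎

### G Proof of Theorem 3

Fix a MEC $M$, and let $V$ be its discounted value for $\gamma=1-1/H$. Consider a memoryless deterministic strategy $\pi$ in $M$. Let $V^\pi=r^\pi+\gamma P^\pi V^\pi$ be its discounted value, and let $P^*$ be the Cesàro limit of the powers of $P^\pi$. Multiplying by $P^*$ shows that its average reward is $P^*r^\pi=P^*V^\pi/H$.

Apply this to a discount-optimal strategy for the lower bound, and to an average-optimal strategy for the upper bound. With $V\le u\le V+1$ we obtain
$$\frac{\min_Mu-1}H\le\frac{\min_MV}H\le v(M)\le\frac{\max_MV}H\le\frac{\max_Mu}H.$$
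When line 2 stops, the reward of $\mathsf{stay}_M$ therefore lies in $[v(M),v(M)+\varepsilon/2]$. Almost every run of the quotient takes exactly one $\mathsf{stay}$ action. By Fact 1, the value of the quotient lies between $v$ and $v+\varepsilon/2$. Line 4 adds at most $\varepsilon/2$, which proves correctness.

For the running time, let $h$ be a bias of $M$ with $0\le h\le B_{\rm sp}$. The discounted Bellman operator does not increase $Hv(M)+h$, since $h\ge0$. It does not decrease $Hv(M)+h-B_{\rm sp}$, since $h-B_{\rm sp}\le0$. Hence $|V-Hv(M)|\le B_{\rm sp}$ on $M$.

The quantity tested in line 2 is thus at most $(2B_{\rm sp}+2)/H$, and the loop ends with $H=O(B_{\rm sp}/\varepsilon)$. The MECs are computed in expected time $\tilde O(m)$ by [7]. Theorems 1 and 2 bound the remaining work. ∎
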